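# Limits to the scalability of low-rank couplings for the random walk Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couplings of the random walk Metropolis algorithm that alter the synchronous coupling in only a few directions, such as the gradient-based GCRN coupling of Papp and Sherlock, can be optimally contractive in high-dimensional scaling limits. We determine how long such couplings can take to meet, for step size $\ell d^{-1/2}$ and independent warm starts. We construct smooth perturbations of the standard Gaussian, with condition number tending to one, on which every Markovian coupling of rank $o(\log d)$ needs $\exp(d^{1/2-o(1)})$ iterations, although the relaxation time is $O(d)$. The exponent is sharp: a two-scale GCRN coupling meets within $\exp(d^{1/2+o(1)})$ iterations whenever the potential is within $1/2$ of the Gaussian one in $C^2$ norm. On a second family of such targets, every Markovian coupling, of any rank, needs $d^{c\log\log d}$ iterations.

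## 1 Introduction

Coupled Markov chains yield unbiased Monte Carlo estimators (Jacob et al., 2020) and computable convergence bounds (Biswas et al., 2019). Both methods are useful only if the chains meet in a time comparable to their mixing time. Efficiency guarantees, such as those of Papp and Power (2026), accordingly assume that a good coupling is available.

For the random walk Metropolis (RWM) algorithm, Papp and Sherlock (2022) identified the main obstacle as the iterations at which one chain accepts and the other rejects. Their Gradient Common Random Numbers (GCRN) coupling makes these rare through a rank-two correction to the synchronous coupling. They proved that GCRN is asymptotically optimal for contraction in several Gaussian and product settings. These limits resolve squared distances of order $d$, whereas meeting requires squared distances of order $1/d$. The authors left a nonasymptotic analysis open, and suggested that adapting their couplings might recover the $O(d)$ rate that Andrieu et al. (2024) established for well-conditioned targets.

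We show how far this programme can go. Throughout, the step size is $\ell d^{-1/2}$ and the chains have independent warm starts. Our hard targets are perturbations of the standard Gaussian that tend to zero uniformly, together with any fixed number of derivatives in operator norm.

On these targets, every Markovian coupling of rank $o(\log d)$ keeps the chains at squared distance at least $d^{1/2-o(1)}$ for $\exp(d^{1/2-o(1)})$ iterations, whatever information about the target it uses (Theorem 1). Both exponents are sharp. GCRN reaches expected squared distance $O(d^{1/2})$ at rate $1/d$ on every well-conditioned target (Theorem 3), and its two-scale version meets in $\exp(d^{1/2+o(1)})$ iterations on near-Gaussian targets (Theorem 4). Removing the rank restriction does not restore scalability: on a second near-Gaussian family, no Markovian coupling meets in polynomial time (Theorem 2).

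The closest earlier lower bound is that of Kumar and Ramesh (2001), who showed that causal couplings of a rapidly mixing chain on matchings can need exponential time. We share their strategy of proving that nearby chains are pushed apart. Banerjee and Kendall (2016) and Bou-Rabee et al. (2026) showed that Markovian couplings can miss the total variation decay rate of hypoelliptic processes. Coupling upper bounds for Metropolis-adjusted chains, such as those of Eberle (2014) and Bou-Rabee and Oberdörster (2023), rely on rejections being rare. Oscillating or rough perturbations have been used to slow down a single Metropolis chain (Chewi et al., 2021; Lee et al., 2021; Vogrinc and Kendall, 2021). Ours preserve the limiting acceptance rate and the order of the spectral gap, and obstruct only the coupling.

Sections 2 and 3 fix the setting. The lower bounds are in Section 4, the upper bounds in Section 5, and the remaining questions in Section 6. All proofs are in Appendix A.

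## 2 Background

Let $\pi\propto e^{-V}$ be a target on $\mathbb R^d$, fix $\ell>0$, and set $h=\ell d^{-1/2}$. Write $\gamma=\mathcal N_d(0,I_d)$, let $Z\sim\gamma$, and define
$$F(t)=1\wedge e^t,\qquad \Delta(x,z)=V(x)-V(x+hz),\qquad a(x)=\mathbb E F(\Delta(x,Z)).$$
The RWM kernel $K$ moves from $x$ to $x+hZ$ with probability $F(\Delta(x,Z))$, and otherwise stays at $x$. For the target $\gamma$, the stationary acceptance rate tends to $a_*=2\Phi(-\ell/2)$. The choice $\ell=2.38$ gives the familiar $23.4\%$ (Roberts et al., 1997).

We call $V$ *well-conditioned* if $V\in C^2$ and
$$\kappa^{-1}I_d\preceq\nabla^2V\preceq\kappa I_d \tag{1}$$
for a fixed $\kappa$. In that case $K$ has spectral gap at least $10^{-4}\kappa^{-1}\ell^2e^{-2\kappa\ell^2}/d$ (Andrieu et al., 2024, Theorem 1).

For $p\ge2$, let $\mathcal V_d(p,\varepsilon)$ be the class of *near-Gaussian* potentials
$$V(x)=\tfrac12\|x\|^2+\psi(x),\qquad \psi\in C^p,\qquad \max_{0\le q\le p}\ \sup_x\|\nabla^q\psi(x)\|\le\varepsilon.$$
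The norm of a multilinear form is its supremum over unit vectors. If $\varepsilon\le1/2$, then (1) holds with $\kappa=2$, and $e^{-1}\le d\pi/d\gamma\le e$.

Two chains have a *warm start* if $X_0$ and $Y_0$ are independent and each has density at most $3$ with respect to $\pi$. For $V\in\mathcal V_d(2,1/2)$ this covers the lagged initialization $X_0\sim\gamma K^L$, $Y_0\sim\gamma$, for any lag $L$. The meeting time is $\tau=\inf\{t:X_t=Y_t\}$. The total variation bound of Biswas et al. (2019) at time $t$ is at least $\mathbb P(\tau>t)$, so our lower bounds apply to that diagnostic as well.

## 3 The couplings under study

We allow couplings to depend on the whole past. A coupling is *Markovian* if it is adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_t$, the states $X_{t+1}$ and $Y_{t+1}$ have laws $K(X_t,\cdot)$ and $K(Y_t,\cdot)$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$, and set
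$$D_t=X_t-Y_t,\qquad J_t=D_{t+1}-D_t.$$
Let $M_t$ be the *mismatch* event that exactly one chain moves between times $t$ and $t+1$.

A coupling has *rank* at most $m$ if the difference $Z_x-Z_y$ of its proposal noises lies in an $\mathcal F_t$-measurable subspace of dimension $m$. Projecting each noise onto this subspace gives $\mathbb E_t\|Z_x-Z_y\|^2\le4m$, and so
$$\mathbb E_t\big[\|J_t\|^2\,\mathbf 1_{M_t^c}\big]\le4mh^2\quad\text{for all }t. \tag{2}$$
Let $\mathcal L_m$ be the class of all Markovian couplings satisfying (2).

Write $n_x=-\nabla V(x)/\|\nabla V(x)\|$. From the state $(x,y)$, the **GCRN** coupling uses
$$Z_x=Z+(\zeta-n_x^\top Z)n_x,\qquad Z_y=Z+(\zeta-n_y^\top Z)n_y,$$
where $\zeta\sim\mathcal N(0,1)$ is independent of $Z$.

The **reflection-maximal** coupling (Jacob et al., 2020) makes the two proposals equal with probability $1\wedge\{\gamma(Z_x+(x-y)/h)/\gamma(Z_x)\}$, where $\gamma$ also denotes the Gaussian density. Otherwise it obtains $Z_y$ by reflecting $Z_x$ in the hyperplane orthogonal to $x-y$.

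Both couplings use a common uniform variable for acceptance. The **two-scale GCRN** coupling applies GCRN when $\|x-y\|^2$ is at least a threshold, here $\log d$, and the reflection-maximal coupling otherwise. It has rank at most two. All the RWM couplings proposed by Papp and Sherlock (2022), including GCRefl and their asymptotically optimal Markovian coupling, have rank at most three.

## 4 Analysis: lower bounds

**Theorem 1.** *Fix $\ell>0$ and $p\ge2$. There are $c,C>0$ such that the following holds for all large $d$ and all $1\le m\le c\log d$. With*
$$R=d^{1/2}e^{-Cm}(\log d)^{-C},$$
*there is $V\in\mathcal V_d(p,1/\log d)$ for which every coupling in $\mathcal L_m$ with a warm start satisfies*
$$\mathbb P\big(\|X_t-Y_t\|^2\ge R\ \text{ for all }t\le e^R\big)\ge1-e^{-R}.$$

**Theorem 2.** *Fix $\ell>0$ and $p\ge2$. There is $c>0$ such that, for all large $d$, there is $V\in\mathcal V_d(p,d^{-1/5})$ for which every Markovian coupling with a warm start satisfies*
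$$\mathbb P\big(\tau\le d^{c\log\log d}\big)\le d^{-c\log\log d}.$$

In both theorems the target is fixed first, so the coupling may be tailored to it.

The idea is to hide $k$ features in the potential, each relaxing at a different rate. If the chains disagree on the features, then their acceptance probabilities differ within the next $k$ iterations. Keeping all the features aligned requires a perturbation of the noise with squared norm of order $k$. A coupling must therefore either desynchronize its proposals or suffer mismatches, and both push the chains apart.

### 4.1 The target

The construction has an integer parameter $k$ and an amplitude $\eta$, which satisfy
$$\log\log d\le k\le\frac{\log d}{20\log(100/a_*)},\qquad d^{-3/4}\le\eta\le d^{-1/2}(\log d)^{-3}. \tag{3}$$
Define
$$\varpi=\eta\,(a_*/100)^k,\qquad \Lambda^2=d\varpi k^{-5}.$$
For large $d$ we have $d^{1/6}\le\Lambda^2\le d^{1/2}$. In the rest of this section $d$ is large, and constants depend only on $\ell$ and $p$.

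For $1\le j\le k$, put $\rho_j=(k+j)/(4k)$ and define $\nu_j>0$ by $e^{-\ell^2\nu_j^2/2}=\rho_j$. Take $N=d^{2p+2}$ vectors $\xi_i$ of norm $\sqrt d$ and signs $\varsigma_{ji}\in\{-1,1\}$. The features and the perturbation are
$$u_j(x)=N^{-1/2}\sum_{i=1}^N\varsigma_{ji}\cos(\nu_j\xi_i^\top x),\qquad \psi(x)=\eta\,\chi(\|x\|^2/d^2)\sum_{j=1}^ku_j(x).$$
Here $\chi$ is a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. We take $V(x)=\|x\|^2/2+\psi(x)$, and write $u=(u_1,\dots,u_k)$ and $\hat x=x/\|x\|$. By construction,
$$\mathbb E\,u_j(x+hZ)=\rho_ju_j(x). \tag{4}$$

**Proposition 1.** *The vectors, the signs, and a set $G_0$ with $\gamma(G_0^c)\le e^{-c\Lambda^2}$ can be chosen so that the following hold.*

1. *$\|\nabla^qu_j(x)\|\le C\sqrt{d\log d}$ for all $j$, all $0\le q\le p$ and all $\|x\|\le2d$.*
2. *$\mathbb E\|u(x+hZ)-u(y+hZ)\|^2\ge ck$ whenever $1\le\|x-y\|\le d$.*
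3. *Each $x\in G_0$ satisfies $|\|x\|-\sqrt d|\le\Lambda$ and $\|u(x)\|\le\Lambda$. Moreover, with probability at least $1-e^{-\Lambda}$, the point $x'=x+hZ$ satisfies*
$$\|x'\|\le d,\quad\|u(x')\|\le\Lambda,\quad\|\nabla u(x')\hat x\|\le\Lambda,\quad\|\nabla u(x')\|\le C\sqrt d.$$

We fix such a choice. By the first claim and the product rule,
$$V\in\mathcal V_d\big(p,\ C\eta k\sqrt{d\log d}\big). \tag{5}$$

### 4.2 Acceptance events reveal the features

We treat the radius as one further feature, $u_0(x)=(\|x\|\wedge2\sqrt d)-\sqrt d$. Put $\beta_0=1$ and $\beta_j=1-a_*(1-\rho_j)$ for $j\ge1$. The features are approximate eigenfunctions of $K$, and the acceptance probability is approximately linear in them.

**Proposition 2.** *There are coefficients $b_0=O(h)$ and $b_j=\eta a_*(1-\rho_j)/2$ for $j\ge1$ such that, uniformly over $x\in G_0$ and $0\le j\le k$,*
$$a(x)=a_*+\sum_{i=0}^kb_iu_i(x)+O(\Lambda^2/d),\qquad Ku_j(x)=\beta_ju_j(x)+O(\Lambda^2/\sqrt d).$$

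Since the $\beta_j$ are distinct, the values $a(x),Ka(x),\dots,K^ka(x)$ approximately determine $u(x)$. This is the classical observability criterion of linear systems theory. Its quantitative form gives a dichotomy.

**Proposition 3.** *There are a constant $\theta>0$ and a set $G\subseteq G_0$ with $\pi(G^c)\le e^{-c\Lambda^2}$ with the following property. Let $S_t$ be the event that both chains move and $\|J_t\|^2\ge\theta^2kh^2$. Under any Markovian coupling, on the event*
$$\{X_t,Y_t\in G,\ 1\le\|D_t\|\le d\}, \tag{6}$$
*it holds that*
$$\mathbb P_t(S_t)\ge a_*/4\qquad\text{or}\qquad\sum_{s=0}^{k+1}\mathbb P_t(M_{t+s})\ge a_*\varpi/4.$$

### 4.3 A barrier to meeting

Either alternative injects noise into $D_t$, possibly after a delay. We measure this noise by
$$I_t=\|J_t\|^2\wedge k^{-3},\qquad W_t=I_t+\frac1{k+2}\sum_{s=0}^{k+1}I_{t+s}.$$
The drift towards the mode removes squared distance at a rate of order $h^2\|D_t\|^2$. Where the injected noise exceeds this, further progress is a large deviation.

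**Proposition 4.** *Let $1\le r_0\le\Lambda$ satisfy $\eta\sqrt k\Lambda\le hr_0$, and fix $c_1>0$. Suppose that a Markovian coupling with a warm start satisfies $\mathbb E_tW_t\ge c_1kr_0^2h^2$ on the event (6), for every $t$. Then, with constants that may also depend on $c_1$, for all $T\ge1$,*
$$\mathbb P\Big(\min_{t\le T}\|D_t\|\le r_0\Big)\le CT\big(e^{-c\Lambda^2}+e^{-cr_0^2k\log k}\big).$$

For Theorem 1 we take $k$ large compared with $m$, which excludes the first alternative and permits $r_0=\Lambda$. For Theorem 2 we take $k$ of order $\log d$ and $r_0=1$, for which either alternative suffices.

## 5 Analysis: upper bounds for GCRN

Our first upper bound gives a nonasymptotic contraction rate, as asked for by Papp and Sherlock (2022). It needs neither product structure nor third derivatives.

**Theorem 3.** *Fix $\ell>0$ and $\kappa\ge1$. There are $c,C>0$ such that, for all large $d$ and every $V$ satisfying (1), the GCRN coupling with a warm start satisfies*
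$$\mathbb E\|X_t-Y_t\|^2\le Cd\,e^{-ct/d}+C\sqrt d\qquad\text{for all }t\ge0.$$

The term $\sqrt d$ comes from a mismatch probability of order at most $d^{-1/2}$. By Theorem 1, it cannot be improved by more than a power of $\log d$ for any coupling of bounded rank, once $\kappa>1$. To get below this level, the chains can wait for a run of order $d\log d$ iterations without a mismatch. Bounding the probability of such a run gives the next result.

**Theorem 4.** *Fix $\ell>0$. There is $C>0$ such that, uniformly over $V\in\mathcal V_d(2,1/2)$ and over warm starts, the two-scale GCRN coupling satisfies*
$$\mathbb P\big(\tau\le\exp(C\sqrt d\log^2d)\big)\to1\qquad\text{as }d\to\infty.$$

Theorems 1 and 4 together identify the worst-case exponent, and show that two-scale GCRN attains it.

**Corollary 1.** *Fix $\ell>0$ and $p\ge2$, and let $2\le m=o(\log d)$. For independent stationary starts,*
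$$\sup_{V\in\mathcal V_d(p,1/2)}\ \inf_{\mathcal L_m}\ \operatorname{median}(\tau)=\exp\big(d^{1/2+o(1)}\big).$$

## 6 Discussion

Among couplings of rank $o(\log d)$ on near-Gaussian targets, no use of higher derivatives or extra computation improves the worst-case exponent of two-scale GCRN. That worst case is nonetheless very far from the mixing time. By Theorem 2, the $O(d)$ rate for all well-conditioned targets cannot be recovered by bounding the meeting time of any Markovian coupling at this step size.

These statements are asymptotic, and our constants are poor. The hard targets are not products, and they do not conflict with the scaling limits or the experiments of Papp and Sherlock (2022). They show that a polynomial guarantee needs more than dimension-free operator-norm bounds on finitely many derivatives.

Two gaps remain. For Markovian couplings of unrestricted rank on near-Gaussian targets, we have only placed the worst-case meeting time between $d^{c\log\log d}$ and $\exp(C\sqrt d\log^2d)$. We also do not know whether Theorem 4 extends to every well-conditioned target.

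## Appendix A: Proofs

### A.1 Notation

Throughout, $d$ is large, and hence so is $k$. The constants $c,C>0$ may change from line to line, and depend only on $\ell$, $p$ and $\kappa$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The features $u_j$, and for $j\ge1$ their derivatives of order at most $p+1$, are bounded everywhere by a polynomial in $d$. Events of probability $O(e^{-\Lambda})$ therefore contribute negligibly to their moments.

We use the following standard facts (Boucheron et al., 2013; Ledoux, 2001).

- The Gaussian Poincaré inequality: $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.
- Under (1), a $1$-Lipschitz function $f$ satisfies $\pi(|f-\pi(f)|>t)\le2e^{-t^2/(2\kappa)}$.
- The entropy inequality $\mathbb E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\,|\,\mathbb P)+\log\mathbb E_{\mathbb P}e^f$, and its consequence
$$\mathbb P(A)\ge\exp\{-(\mathrm{KL}(\mathbb Q\,|\,\mathbb P)+\log2)/\mathbb Q(A)\}. \tag{7}$$

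Both $F$ and $\log F$ are $1$-Lipschitz, and $\|\mathbb E[Zf(Z)]\|\le\|f(Z)\|_2$. If $\zeta\sim\mathcal N(0,1)$ and $\Gamma=\lambda\zeta-\lambda^2/2$, then direct integration gives
$$\mathbb EF(\Gamma)=2\Phi(-\lambda/2),\qquad\mathbb EF'(\Gamma)=\Phi(-\lambda/2),\qquad\mathbb E[\zeta F(\Gamma)]=\lambda\Phi(-\lambda/2). \tag{8}$$
The chains below almost surely avoid the mode, so $n_x$ is defined.

### A.2 An auxiliary result

This lemma is used only for the upper bounds. Define
$$H(x,z)=V(x+hz)-V(x)-h\nabla V(x)^\top z,$$
$$\operatorname{err}_\lambda(x)=\big|h\|\nabla V(x)\|-\lambda\big|+\|H(x,Z)-\lambda^2/2\|_2.$$
Then
$$\big\|\Delta(x,Z)-(\lambda n_x^\top Z-\lambda^2/2)\big\|_2\le\operatorname{err}_\lambda(x). \tag{9}$$

**Lemma 1.** *Assume (1). Put $g=\|\nabla V\|$ and $\bar g=\pi(g^2)^{1/2}$. Then $d/\kappa\le\bar g^2\le\kappa d$. If $\lambda=h\bar g+O(h)$, then $\pi(\exp(c\sqrt d\operatorname{err}_\lambda))\le C$.*

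*Proof.* Integration by parts gives $\bar g^2=\pi(\operatorname{tr}\nabla^2V)$, which proves the first claim. Since $g$ is $\kappa$-Lipschitz,
$$\pi\big(e^{c(g-\bar g)^2}\big)\le C. \tag{10}$$
This handles the first term of $\operatorname{err}_\lambda$.

Next, $\|\nabla_zH(x,z)\|\le\kappa h^2\|z\|$, so $\operatorname{Var}H(x,Z)\le C/d$. By the heat equation,
$$\mathbb EH(x,Z)=\tfrac12h^2\operatorname{div}v(x),\qquad v(x)=\int_0^1\mathbb E\nabla V(x+h\sqrt sZ)\,ds.$$
The field $v$ is $C^1$ and $\kappa$-Lipschitz, and $\|v-\nabla V\|\le\kappa\ell$. Put $B=\operatorname{div}v-v^\top\nabla V$. Then
$$\operatorname{div}v-\bar g^2=B+(v-\nabla V)^\top\nabla V+(g^2-\bar g^2).$$
By (10), the last two terms have bounded exponential moments at scale $\sqrt d$. It remains to show the same for $B$.

For $t=\pm d^{-1/2}$, the map $x\mapsto x+tv(x)$ is a diffeomorphism. Changing variables and expanding to second order gives
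$$1=\pi\big(e^{V(x)-V(x+tv(x))}\det(I+t\nabla v(x))\big)\ge\pi\big(e^{tB-Ct^2(\|v\|^2+d)}\big).$$
Cauchy–Schwarz and (10) now give $\pi(e^{tB/2})\le C$ for both signs of $t$. Hölder's inequality combines the bounds. ∎

### A.3 Proof of Proposition 1

**Choosing the vectors.** Draw the $\xi_i$ independently and uniformly from the sphere of radius $\sqrt d$. With probability tending to one:

- (a) $|\xi_i^\top\xi_l|\le d^{2/3}$ for all $i\ne l$;
- (b) $N^{-1}\sum_i(\xi_i^\top v)^{2p}\le C$ for all unit vectors $v$;
- (c) $N^{-1}\sum_i\sin^2(\xi_i^\top z)\ge c$ whenever $1/(2\ell)\le\|z\|\le d/\ell$.

Property (a) fails with probability at most $2N^2e^{-d^{1/3}/2}$.

For (b), each summand lies in $[0,d^p]$ and has bounded mean. By Hoeffding's inequality, the bound fails for a fixed $v$ with probability at most $e^{-2d^2}$. The $2p$-th root of the left side is a seminorm in $v$, so a $1/2$-net of size $5^d$ suffices.

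For (c), the variable $\xi_i^\top\hat z$ has unit variance and density at most $1$. Hence
$$\mathbb P(|\sin(\xi_i^\top z)|\le t)\le\tfrac14+Ct(1+1/\|z\|),$$
so each summand has mean at least $c$. The average is $\sqrt d$-Lipschitz in $z$. Hoeffding's inequality on a $1/d$-net, of size $e^{Cd\log d}$, proves (c).

Fix vectors satisfying (a)–(c).

**Claim 2.** This holds for any signs. Fix $j$ and put $\omega=\ell\nu_j\in[1,2]$. Then
$$u_j(x+hZ)-u_j(y+hZ)=\sum_i\big\{\alpha_i\cos(\omega\hat\xi_i^\top Z)+\tilde\alpha_i\sin(\omega\hat\xi_i^\top Z)\big\},$$
where, by (c),
$$\sum_i(\alpha_i^2+\tilde\alpha_i^2)=\frac4N\sum_i\sin^2\big(\nu_j\xi_i^\top(x-y)/2\big)\ge c.$$
The cosines are orthogonal to the sines in $L^2(\gamma)$. Their Gram matrices have entries $e^{-\omega^2}\cosh(\omega^2\hat\xi_i^\top\hat\xi_l)$ and $e^{-\omega^2}\sinh(\omega^2\hat\xi_i^\top\hat\xi_l)$, respectively.

Expand both in power series. Every matrix $((\hat\xi_i^\top\hat\xi_l)^n)_{i,l}$ is positive semidefinite. For $n\in\{6p+7,6p+8\}$, property (a) bounds its absolute off-diagonal row sums by $Nd^{-n/3}\le1/2$, so it is at least $I/2$. Both Gram matrices are therefore at least $cI$. Summing over $j$ proves the claim.

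**Claims 1 and 3.** Draw the signs independently and uniformly. Fix $x$, an order $q\le p$, and unit vectors $w\in\mathbb R^k$ and $v_1,\dots,v_q\in\mathbb R^d$. By (b) and Hölder's inequality,
$$\sum_jw_j\nabla^qu_j(x)[v_1,\dots,v_q]$$
is a Rademacher sum with bounded variance. Its absolute value exceeds $t$ with probability at most $2e^{-ct^2}$.

Take nets of constant mesh for the unit vectors and a net of mesh $d^{-C}$ for $\{\|x\|\le2d\}$. A union bound over these $e^{Cd\log d}$ points shows that Claim 1 holds with probability tending to one.

Now fix $x\ne0$ and $x'$. Nets of sizes $5^k$ and $9^{k+d}$ show that, with probability at least $1-e^{-c\Lambda^2}$ over the signs,
$$\max\{\|u(x)\|,\|u(x')\|,\|\nabla u(x')\hat x\|\}\le\Lambda,\qquad\|\nabla u(x')\|\le C\sqrt d. \tag{11}$$
Let $G_0$ consist of those $x$ with $|\|x\|-\sqrt d|\le\Lambda$ for which (11) fails at $x'=x+hZ$ with probability at most $e^{-\Lambda}/2$ over $Z$. For these $x$ we also have $\mathbb P(\|x'\|>d)\le e^{-d}$, so Claim 3 holds.

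By Fubini's theorem and Markov's inequality, the mean of $\gamma(G_0^c)$ over the signs is at most $Ce^{\Lambda-c\Lambda^2}$. Another application of Markov's inequality gives signs satisfying all the claims. ∎

### A.4 Proof of Proposition 2

Fix $x\in G_0$. Put $x'=x+hZ$, $\zeta=-\hat x^\top Z$ and $\Gamma=\ell\zeta-\ell^2/2$. Then $\Delta(x,Z)=\Gamma+\mathcal E$, where
$$\mathcal E=hu_0(x)\zeta-\tfrac12h^2(\|Z\|^2-d)+\psi(x)-\psi(x'). \tag{12}$$
By Proposition 1, chi-squared concentration and $\eta k\le d^{-1/2}$,
$$|\mathcal E|\le C\Lambda d^{-1/2}(1+|\zeta|) \tag{13}$$
outside an event of probability $O(e^{-\Lambda})$. Also $\mathbb E\mathcal E^4\le C$, so $\|\mathcal E\|_2\le C\Lambda/\sqrt d$.

Apply the Poincaré inequality to $\mathbb E[u_j(x')\mid\zeta]$. Together with (4) and the bound on $\nabla u(x')\hat x$, this shows that for $j\ge1$ and $|f|\le1$,
$$\mathbb E[f(\zeta)u_j(x')]=\rho_ju_j(x)\,\mathbb Ef(\zeta)+O(h\Lambda). \tag{14}$$

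**Acceptance probability.** The function $F'$ is $1$-Lipschitz on each half-line and has a unit jump at zero. Therefore
$$|F(\Gamma+\mathcal E)-F(\Gamma)-F'(\Gamma)\mathcal E|\le\mathcal E^2+|\mathcal E|\,\mathbf 1\{|\Gamma|\le|\mathcal E|\}.$$
Under (13), the inequality $|\Gamma|\le|\mathcal E|$ forces $|\zeta|\le C$, and hence $|\Gamma|\le|\mathcal E|\le C\Lambda/\sqrt d$. Since $\Gamma$ has a bounded density, the remainder has mean $O(\Lambda^2/d)$.

We evaluate $\mathbb E[F'(\Gamma)\mathcal E]$ term by term in (12). The first term gives $b_0u_0(x)$, with $b_0=h\,\mathbb E[\zeta F'(\Gamma)]$. The second gives $-\frac12h^2\mathbb E[(\zeta^2-1)F'(\Gamma)]=O(1/d)$. By (8) and (14), the terms in $\psi$ give $\sum_{j\ge1}b_ju_j(x)+O(\eta kh\Lambda)$. This last error is $O(\Lambda/d)$, which proves the first expansion.

**Features.** For $j\ge1$,
$$Ku_j(x)-u_j(x)=\mathbb E\big[F(\Gamma+\mathcal E)\{u_j(x')-u_j(x)\}\big].$$
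By Cauchy–Schwarz, dropping $\mathcal E$ changes this by $O(\Lambda^2/\sqrt d)$. Equations (8) and (14) then give the claim. For $j=0$, it suffices to note that
$$\mathbb E\big|\|x'\|-\|x\|\big|\le\mathbb E\big|2hx^\top Z+h^2\|Z\|^2\big|/\|x\|\le Ch.\qquad∎$$

### A.5 Proof of Proposition 3

Define
$$G_1=\Big\{x:\max_{0\le s\le k}K^s(x,G_0^c)\le e^{-\Lambda}\Big\},\qquad G=\{x\in G_0:K(x,G_1^c)\le e^{-\Lambda}\}.$$
Invariance of $\pi$ and Markov's inequality give $\pi(G^c)\le e^{-c\Lambda^2}$.

**Different features cause mismatches.** We claim that if $x,y\in G_1$ and $\|u(x)-u(y)\|\ge1$, then
$$\max_{0\le s\le k}|K^sa(x)-K^sa(y)|\ge\varpi. \tag{15}$$
Iterate Proposition 2, using $0\le\beta_j\le1$ and $\sum_j|b_j|\le C/\sqrt d$. For $s\le k$ this gives
$$K^sa(x)-K^sa(y)=\sum_{i=0}^kb_i\beta_i^s\{u_i(x)-u_i(y)\}+O(k\Lambda^2/d). \tag{16}$$

Choose $j\ge1$ with $|u_j(x)-u_j(y)|\ge k^{-1/2}$. The nodes $\beta_1,\dots,\beta_k$ have spacing $a_*/(4k)$, and $\beta_0-\beta_j\ge a_*/2$. Thus
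$$\prod_{i\ne j}|\beta_j-\beta_i|\ge\frac{a_*}2\Big(\frac{a_*}{4k}\Big)^{k-1}(j-1)!\,(k-j)!\ge\Big(\frac{a_*}{8e}\Big)^k.$$
The absolute coefficients of the Lagrange polynomial $\prod_{i\ne j}(z-\beta_i)/(\beta_j-\beta_i)$ therefore sum to at most $(50/a_*)^k$.

Combining the equations (16) with these coefficients isolates the $j$-th term. Since $b_j\ge\eta a_*/4$, the left side of (15) is at least
$$\frac{\eta a_*}{4\sqrt k}\Big(\frac{a_*}{50}\Big)^k-\frac{Ck\Lambda^2}d=\varpi\Big(\frac{a_*2^k}{4\sqrt k}-\frac C{k^4}\Big)\ge\varpi.$$

Each chain is Markov with respect to the joint filtration. Consequently,
$$\mathbb P_{t+1}(M_{t+1+s})\ge|K^sa(X_{t+1})-K^sa(Y_{t+1})|. \tag{17}$$

**Nearly synchronous moves separate the features.** Condition on $\mathcal F_t$, with $(X_t,Y_t)=(x,y)$ as in (6). Put $f(z)=\|u(x+hz)-u(y+hz)\|$. Proposition 1 gives $\mathbb Ef(Z)^2\ge ck$ and $\mathbb E\|\nabla f(Z)\|^2\le C$. By the Poincaré and Chebyshev inequalities, there is $c_2>0$ with
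$$\mathbb P(f(Z)<2c_2\sqrt k)\le C/k.$$

Let $z=(X_{t+1}-x)/h$. The law of $z$, restricted to the event that $X$ moves, is dominated by $\gamma$ and has mass $a(x)=a_*+o(1)$. So, with probability at least $a_*/2$, the chain $X$ moves and
$$f(z)\ge2c_2\sqrt k,\quad\|y+hz\|\le d,\quad\|\nabla u(y+hz)\|\le C\sqrt d,\quad X_{t+1},Y_{t+1}\in G_1.$$

Suppose also that neither $M_t$ nor $S_t$ occurs. Then $Y_{t+1}=y+hz-J_t$ with $\|J_t\|\le\theta h\sqrt k$. Taylor's theorem and Claim 1 of Proposition 1 give
$$\|u(Y_{t+1})-u(y+hz)\|\le C\theta\sqrt k+Ch^2k^{3/2}\sqrt{d\log d}\le c_2\sqrt k$$
for a small enough constant $\theta$. Hence $\|u(X_{t+1})-u(Y_{t+1})\|\ge c_2\sqrt k\ge1$.

By (15) and (17), it follows that
$$\mathbb P_t(S_t)+\mathbb P_t(M_t)+\varpi^{-1}\sum_{s=1}^{k+1}\mathbb P_t(M_{t+s})\ge a_*/2.$$
Since $\varpi\le1$, this proves the dichotomy. ∎

### A.6 Proof of Proposition 4

**Drift.** The mean increment of the chain at $x$ is $h\,\mathbb E[ZF(\Delta(x,Z))]$, whatever the coupling. If $(X_t,Y_t)=(x,y)\in G\times G$, then by Proposition 1
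$$\|\mathbb E_tJ_t\|\le h\|\Delta(x,Z)-\Delta(y,Z)\|_2\le h^2\|D_t\|+Ch\eta\sqrt k\Lambda\le Ch^2(\|D_t\|+r_0). \tag{18}$$

**One stage.** Put $r_1=k^{1/4}r_0$. A *stage* starts at a stopping time at which $r=\|D\|$ lies in $[2r_0,r_1]$. It ends when $\|D\|$ leaves $(r/2,2r)$ or a chain is outside $G$. It is a *fall* if it ends with $\|D\|\le r/2$. We claim that, given the past at its start, a stage is a fall with probability at most
$$q=e^{-ckr_0^2}. \tag{19}$$

Shift time so that the stage starts at $0$, and let $\sigma$ be its end. The event (6) holds for all $t<\sigma$. Write
$$\mu=c_1kr_0^2h^2,\qquad n=k+2,\qquad\delta=k^{-3}.$$
We bound the two sums in
$$\|D_T\|^2=r^2+\sum_{t<T}\|J_t\|^2+\sum_{t<T}2D_t^\top J_t. \tag{20}$$

For the first sum, note that $W_t\in[0,2\delta]$ is $\mathcal F_{t+n}$-measurable. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E_t\exp\{-(W_t-\mu/2)/(2\delta)\}\le1\qquad\text{on }\{t<\sigma\}.$$
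Multiplying these factors over the times $t<\sigma$ in one residue class modulo $n$ gives a nonnegative supermartingale. Apply the maximal inequality to each class, allowing a deficit of $r^2/(4n)$. Except with probability $n\exp\{-r^2/(8n\delta)\}\le e^{-kr_0^2}$, we obtain
$$\sum_{t<T}W_t\ge\mu T/2-r^2/4\qquad\text{for all finite }T\le\sigma.$$
Also $\sum_{t<T}W_t\le2\sum_{t<T}I_t+n\delta$, and $n\delta\le r^2/4$. On the same event, therefore,
$$\sum_{t<T}\|J_t\|^2\ge\mu T/4-r^2/4. \tag{21}$$

For the second sum, put $L_t=2D_t^\top J_t$. For $t<\sigma$, the bound (18) and $r^2\le\sqrt k\,r_0^2$ give
$$\mathbb E_tL_t\ge-Ch^2r^2\ge-\mu/8.$$
Each chain's increment along $D_t/\|D_t\|$ is stochastically dominated in absolute value by $h|\mathcal N(0,1)|$. Thus $L_t$ is conditionally sub-Gaussian, and for some constant $C_2$ and all $s>0$,
$$\mathbb E_te^{-sL_t}\le\exp(s\mu/8+C_2s^2h^2r^2).$$
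With $s=\mu/(8C_2h^2r^2)$, the process $\exp\{-s\sum_{t<T\wedge\sigma}(L_t+\mu/4)\}$ is a supermartingale. Except with probability $e^{-sr^2/4}=e^{-ckr_0^2}$, we obtain
$$\sum_{t<T}L_t\ge-\mu T/4-r^2/4\qquad\text{for all finite }T\le\sigma. \tag{22}$$

Equations (20)–(22) give $\|D_T\|^2\ge r^2/2$, which excludes a fall. This proves (19).

**Successive stages.** Now let $T$ be the horizon in the proposition. We discard three events:

- $\|D_0\|\le r_1$;
- a chain is outside $G$ at some time up to $T$;
- $\|D_{t+1}\|<\|D_t\|-1/2$ for some $t<T$.

The first has probability at most $e^{-cd}$, by the warm start. The second has probability at most $6(T+1)\pi(G^c)$, since $K$ preserves the density bound. The third has probability at most $Te^{-cd}$, by the Gaussian domination above.

Suppose that none of these occurs, and that $\|D\|$ first reaches $[0,r_0]$ at a time $t_1\le T$. Let $t_0-1$ be the last earlier time at which $\|D\|>r_1$. Then $\|D_{t_0}\|\in[r_1/2,r_1]$.

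Run consecutive stages from $t_0$. By time $t_1$ one of them, say the $j$-th, ends below $2r_0$. Each fall multiplies the distance by at least $1/4$, and each other stage multiplies it by at least $2$. If there are $f$ falls, then
$$4^{-f}2^{j-f}\le4k^{-1/4}.$$
Hence $f\ge j/3$ and $j\ge c\log k$.

For each deterministic value of $t_0$, the bound (19) shows that such a sequence of stages has probability at most
$$\sum_{j\ge c\log k}2^jq^{j/3}\le e^{-cr_0^2k\log k}.$$
A union bound over $t_0\le T$ completes the proof. ∎

### A.7 Proofs of Theorems 1 and 2

The probability that a given chain makes a nonzero move shorter than $\ell/2$ in one step is at most $e^{-cd}$. Apart from such moves, a mismatch at time $t$ gives $I_t=k^{-3}$. The second alternative of Proposition 3 therefore implies
$$\mathbb E_tW_t\ge c\varpi k^{-4}\ge ck\Lambda^2h^2. \tag{23}$$
Since $\theta^2kh^2\le k^{-3}$, the first alternative implies
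$$\mathbb E_tW_t\ge ckh^2. \tag{24}$$

**Theorem 1.** Take
$$\eta=d^{-1/2}(\log d)^{-3},\qquad k=\big\lceil\max\{32m/(a_*\theta^2),\ \log\log d\}\big\rceil.$$
Condition (3) holds when $m\le c\log d$ for a small enough $c$, and (5) gives $V\in\mathcal V_d(p,1/\log d)$.

By (2), $\mathbb P_t(S_t)\le4m/(\theta^2k)\le a_*/8$. Thus (23) holds on the event (6), and Proposition 4 applies with $r_0=\Lambda$. It gives
$$\mathbb P\Big(\min_{t\le T}\|D_t\|\le\Lambda\Big)\le CTe^{-c\Lambda^2}.$$
Finally, $\Lambda^2\ge d^{1/2}e^{-Cm}(\log d)^{-C}$. Enlarging $C$ in the definition of $R$ proves the theorem.

**Theorem 2.** Take $\eta=d^{-3/4}$ and the largest $k$ allowed by (3). Then (5) gives $V\in\mathcal V_d(p,d^{-1/5})$. Also $\Lambda\le d^{1/8}$, so $\eta\sqrt k\Lambda\le h$.

By (23) and (24), Proposition 4 applies to every Markovian coupling with $r_0=1$. Hence
$$\mathbb P(\tau\le T)\le CTe^{-ck\log k}\le CTd^{-c\log\log d}.$$
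Decreasing $c$ proves the theorem. ∎

### A.8 Proof of Theorem 3

Take $\lambda=h\bar g$ in Lemma 1, so that $c\le\lambda\le C$. Fix the state $(x,y)$, and put
$$E=\operatorname{err}_\lambda(x)+\operatorname{err}_\lambda(y),\qquad\Gamma=\lambda\zeta-\lambda^2/2.$$
Under GCRN we have $n_x^\top Z_x=n_y^\top Z_y=\zeta$. Also $\|\lambda n_x+h\nabla V(x)\|\le\operatorname{err}_\lambda(x)$. By (8) and (9),
$$\mathbb E_tJ_t=-h^2\Phi(-\lambda/2)\{\nabla V(x)-\nabla V(y)\}+O(hE).$$

Given the proposals, a mismatch has probability at most $|\Delta(x,Z_x)-\Gamma|+|\Delta(y,Z_y)-\Gamma|$. By (2) and Cauchy–Schwarz, $\mathbb E_t\|J_t\|^2\le8h^2+CE$.

Strong convexity and Young's inequality now give
$$\mathbb E_t\|D_{t+1}\|^2\le(1-c/d)\|D_t\|^2+C(d^{-1}+E+E^2).$$
By the warm start and Lemma 1, the last term has mean $O(d^{-1/2})$ at every time. Also $\mathbb E\|D_0\|^2\le Cd$. Iterating proves the theorem. ∎

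### A.9 Proof of Theorem 4

Write $\varrho(x)=\|x\|-\sqrt d$. Since $\|\nabla V(x)-x\|\le1/2$,
$$\max\{\|\ell n_x+hx\|,\ \|\ell n_x+h\nabla V(x)\|\}\le h(1+|\varrho(x)|). \tag{25}$$
As $\pi\le e\gamma$, we also have $\bar g=\sqrt d+O(1)$. Lemma 1 therefore applies with $\lambda=\ell$. Write $\operatorname{err}=\operatorname{err}_\ell$, and fix $c_3>0$ with $\gamma(e^{c_3\sqrt d\operatorname{err}})\le C$.

Let $K_0$ be the RWM kernel for $\gamma$, and put $T=2\lceil C_3d\log d\rceil$ for a large constant $C_3$. Define
$$\mathcal S=\Big\{x:\ \varrho(x)^2\le\log d,\quad\max_{t\le T}K_0^t\big(e^{c_3\sqrt d\operatorname{err}}\big)(x)\le d^2\Big\}.$$
Invariance of $\gamma$ and Markov's inequality give $\pi(\mathcal S^c)=o(1)$. Until the final step, we start the chains at fixed points of $\mathcal S$.

**A process without mismatches.** Let $\mathbb Q$ be the law of the following process. It uses the GCRN proposals, and accepts both with probability $F(\Gamma)$, where $\Gamma=\ell\zeta-\ell^2/2$. Otherwise it rejects both. Each coordinate is then a Markov chain, with kernel $\tilde K$, say.

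Put $w_t=\|X_t\|^2-d$. Given $X_t=x$, write $\varrho=\varrho(x)$ and $\phi=h(\|x\|+\sqrt d)$. Then $hw_t=\phi\varrho$ and $\ell\le\phi\le2\ell+h|\varrho|$. By (8) and $x^\top n_x=-\|x\|+O(1)$, under $\mathbb Q$ we have
$$\mathbb E_t[w_{t+1}-w_t]=-a_*\ell h\varrho+O(h),\qquad\mathbb E_t(w_{t+1}-w_t)^2\le C\phi^2.$$
Hence
$$\mathbb E_t[w_{t+1}^2-w_t^2]\le\phi(-2a_*\ell\varrho^2+C|\varrho|+C)\le C-c\varrho^2.$$
Note that $w_0^2\le9d\log d$. Summing over $t$, and applying the maximal inequality to the supermartingale $w_t^2+C(T-t)$, gives
$$\sum_{t<T}\mathbb E_{\mathbb Q}\varrho(X_t)^2\le CT,\qquad\mathbb Q\Big(\max_{t\le T}\|X_t\|>2\sqrt d\Big)=o(1). \tag{26}$$
The same bounds hold for $Y$.

Under $\mathbb Q$ we also have $\mathbb E_tJ_t=\frac12a_*\ell h(n_x-n_y)$ and $\mathbb E_t\|J_t\|^2\le8h^2$. By (25) and Young's inequality,
$$\mathbb E_t\|D_{t+1}\|^2\le(1-c/d)\|D_t\|^2+Cd^{-1}\{1+\varrho(X_t)^2+\varrho(Y_t)^2\}.$$
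Iterate this and use (26). For $C_3$ large, the average of $\mathbb E_{\mathbb Q}\|D_t\|^2$ over $T/2<t\le T$ is bounded. Therefore the event
$$A=\Big\{\min_{t\le T}\|D_t\|^2<\log d,\quad\max_{t\le T}\|X_t\|\le2\sqrt d\Big\}$$
satisfies $\mathbb Q(A)\ge1/2$.

**Comparing one coordinate with the Gaussian chain.** For probability densities $f_1,f_2$,
$$\mathrm{KL}(f_1\,|\,f_2)=\int\big\{f_1\log(f_1/f_2)-f_1+f_2\big\}\le\tfrac12\int(f_1\vee f_2)\log^2(f_1/f_2).$$
Apply this to $\tilde K(x,\cdot)$ and $K_0(x,\cdot)$. On moves $x\mapsto x+hz$, both densities are at most $\gamma(z)$. Their absolute log-ratio is at most
$$\big|(\ell n_x+hx)^\top z+\tfrac12h^2(\|z\|^2-d)\big|.$$
The two rejection probabilities are bounded below by a constant, and differ by at most the $\gamma$-mean of this expression. By (25),
$$\mathrm{KL}\big(\tilde K(x,\cdot)\,|\,K_0(x,\cdot)\big)\le C(1+\varrho(x)^2)/d.$$

The chain rule and (26) give $\mathrm{KL}(\tilde K^t(x,\cdot)\,|\,K_0^t(x,\cdot))\le C\log d$ for $x\in\mathcal S$ and $t\le T$. The entropy inequality and the definition of $\mathcal S$ then yield
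$$\mathbb E_{\mathbb Q}[\operatorname{err}(X_t)+\operatorname{err}(Y_t)]\le Cd^{-1/2}\log d. \tag{27}$$

**Comparing the pair with GCRN.** Write $F_x=F(\Delta(x,Z_x))$ and $F_y=F(\Delta(y,Z_y))$. The one-step relative entropy of $\mathbb Q$ with respect to GCRN is at most
$$\mathbb E\Big[F(\Gamma)\log\frac{F(\Gamma)}{F_x\wedge F_y}\Big]+(1-a_*)\log\frac{1-a_*}{1-\mathbb E[F_x\vee F_y]}. \tag{28}$$
If $\zeta<0$ and $\|Z_x\|^2,\|Z_y\|^2\ge d/2$, then strong convexity gives $F_x\vee F_y\le e^{-\ell^2/8}$. The last denominator is thus bounded below by a constant.

By (9), the quantity (28) is at most $C\{\operatorname{err}(x)+\operatorname{err}(y)\}$. By (27), the relative entropy over $T$ steps is at most $C\sqrt d\log^2d$. Inequality (7) shows that, under GCRN,
$$\mathbb P(A)\ge\exp(-C\sqrt d\log^2d).$$
The two-scale coupling agrees with GCRN until $\|D_t\|^2<\log d$. With at least this probability, it therefore crosses the threshold by time $T$ at a state with $\|X_t\|\le2\sqrt d$.

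**Meeting from below the threshold.** Consider the next $n=\lceil\sqrt{\log d}/(2h)\rceil$ iterations. With $v=D_t/\|D_t\|$, require at each of them that:

- $v^\top Z_x\in[-2,-1]$ and $\|Z_x\|\le2\sqrt d$;
- the component of $Z_x$ orthogonal to $v$ has inner product at most $3$ in absolute value with each of $n_x$ and $n_y$.

These requirements have conditional probability at least $c$. While they hold, both chains stay in a ball of radius $C\sqrt{d\log d}$.

If the proposals differ, then necessarily $\|D_t\|>2h|v^\top Z_x|$. A joint acceptance then reduces the distance by at least $2h$, and has probability at least $e^{-C\sqrt{\log d}}$.

If the proposals coincide, their log acceptance ratios differ by $|V(x)-V(y)|\le C\sqrt d\log d$. A joint acceptance then makes the chains meet, and has probability at least $e^{-C\sqrt d\log d}$.

By induction on the number of remaining iterations, the chains meet within $n$ iterations with probability at least
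$$\big(ce^{-C\sqrt{\log d}}\big)^ne^{-C\sqrt d\log d}\ge e^{-C\sqrt d\log d}.$$

**Repeating the attempt.** From any state in $\mathcal S\times\mathcal S$, the chains thus meet within $T+n$ iterations with probability at least $q_*=\exp(-C\sqrt d\log^2d)$.

Return to a warm start, and consider $B=\lceil q_*^{-2}\rceil$ consecutive blocks of length $T+n$. The expected fraction of blocks that start outside $\mathcal S\times\mathcal S$ is at most $6\pi(\mathcal S^c)=o(1)$. With probability $1-o(1)$, at least $B/2$ blocks therefore start inside it. By the strong Markov property, the probability that this many blocks start inside and all fail is at most $(1-q_*)^{B/2}=o(1)$. Hence
$$\tau\le B(T+n)\le\exp(C\sqrt d\log^2d)$$
with probability $1-o(1)$. ∎
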